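# Monotone imitation without a dominant action

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large population using a first-order monotone (FOM) imitation rule learns to play a stochastically dominant action if one is present. We determine how far this guarantee extends when there is no such action. We assume uniform sampling, no experimentation, and rules that ignore the names of actions. Under Imitate if Better, with payoffs bounded away from the ends of the payoff range, adding *decoy* actions can make a large population settle on a given action with probability tending to one if and only if no other single action first-order stochastically dominates it. The decoys depend on the initial shares but not on the population size. A FOM rule protects large populations in every environment from actions strictly dominated by a *mixture* if and only if it has the weighted utility form. Every other FOM rule selects such an action in an environment with six actions and four payoffs.

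Keywords: Imitation, Stochastic dominance, Finite populations, Weighted utility

JEL Classification: C73, D81, D83

## 1 Introduction

People who copy successful peers often face risky options of which none is best for every rational agent. One might still hope that imitation discards the options that no rational agent would choose. In this paper we identify the rules for which this hope is justified, and we show how badly it fails for the best-known rule.

Our starting point is the work of Oyarzun and Ruf [15] in the bandit model of Schlag [16]. They characterize the *first-order monotone* (FOM) rules, under which stochastically dominant actions are expected to gain users. Their Proposition 4 shows that these rules lead a large population to a dominant action with high probability. The hypothesis that a dominant action exists is demanding, and we ask how much of the conclusion remains without it.

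For Imitate if Better (IIB), only pairwise dominance remains. Consider any actions whose payoffs lie in a closed subinterval of $(0,1)$, and pick one that is not dominated by another. We construct additional actions, called decoys, in whose presence the whole population ends up playing the chosen action, with probability tending to one as the population grows. The decoys may start with arbitrarily small shares, and all of them disappear. The chosen action may have expected payoff near zero while each of its original rivals has expected payoff near one. Conversely, no decoys can achieve this for an action dominated by another.

We then consider all FOM rules that ignore the names of actions. An action that is strictly dominated by a mixture of others is optimal for no expected utility maximizer with a strictly increasing Bernoulli function. Rules of the weighted utility form lead large populations away from such actions. Under every other rule there is an environment in which such an action is adopted by everyone, forever, with probability tending to one.

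Both constructions make the population measure its own size $N$. Three actions beat one another cyclically, and their shares oscillate ever more widely until one of them loses its last user. This happens after a predictable multiple of $\log N$ periods, so the three actions serve as a clock. Once the clock stops, the population passes through a prescribed sequence of popular actions. Each of them can be used to push one rival below a single individual while the chosen action stays just above that level.

Section 2 presents the model and Section 3 the clock. Section 4 treats IIB, Section 5 treats general rules, and Section 6 discusses the scope of the results. The analysis of the clock is in the appendices.

The survival of dominated strategies has been studied mainly for a continuum of players in games. Dekel and Scotchmer [7] show that a strategy dominated by a mixture can survive the discrete-time replicator dynamics. Hofbauer and Weibull [12] characterize, within a class of continuous-time dynamics, those that eliminate such strategies. Mertikopoulos and Viossat [13] obtain survival under imitation that favors rare or frequent strategies. Our results concern a fixed bandit and rules that are monotone, and the conclusion is unanimous adoption rather than survival. Imitation among lotteries is also studied by Cubitt and Sugden [6]. Weighted utility, and its role as the transitive case of skew-symmetric bilinear utility, are due to Chew [5] and Fishburn [10].

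Several ingredients of the construction have precedents. Discrete-time zero-sum dynamics are known to drift toward the boundary (Akin and Losert [1]). Frean and Abraham [11] and Berr et al. [2] find that the weakest of three cyclically competing species tends to be the survivor in a large finite population. Durrett and Mayberry [8] and Champagnat, Méléard and Tran [4] follow small subpopulations through piecewise linear exponents of $N$, as we do. Moon and Moser [14] show that arbitrary tournaments can be realized by dice. To our knowledge, the clock, its use to schedule extinctions, and the two characterizations are new.

## 2 Framework

There are $N$ individuals and a finite set $A$ of actions. An *environment* assigns to each $a\in A$ a payoff distribution $F_a$ on $[0,1]$. We use the same symbol for a distribution function and its measure, and $\delta_x$ is the point mass at $x$. We write $F$ fosd $F'$ if $F\le F'$ everywhere, and call the dominance strict if also $F\neq F'$.

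In each period every individual receives a payoff and observes the action and payoff of one other individual, sampled uniformly. If her payoff is $x$ and his is $y$, she plays his action in the next period with probability $\ell(x,y)$ and otherwise keeps her own. Payoffs, samples and randomizations are independent across individuals and periods. We call these rules *neutral*, because the Borel function $\ell$ does not depend on the actions.

The *net-switching function* is $g(x,y):=\ell(x,y)-\ell(y,x)$. We extend it bilinearly to finite signed measures. We use two facts from [15, Proposition 1 and Lemma 3]:

- A neutral rule is FOM if and only if $g(x,y)$ is non-decreasing in $y$ and positive for $y>x$.
- For such a rule, $g(F',F)>0$ whenever $F$ strictly dominates $F'$.

By IIB we mean the rule $\ell(x,y)=\lambda(1_{\{y>x\}}+\frac12 1_{\{y=x\}})$ for any fixed $\lambda\in(0,1]$. It has $g(x,y)=\lambda\,\mathrm{sign}(y-x)$.

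Let $p_a(t)$ be the share of action $a$ in period $t$, and let $p_S:=\sum_{a\in S}p_a$. An action is *alive* if its share is positive. Otherwise it is *extinct*, and remains so. The *margin* of $a$ over $b$ is $M_{ab}:=g(F_b,F_a)=-M_{ba}$. Counting switches gives

$$E[p_a(t+1)\mid p(t)]=p_a(t)\Big(1+\tfrac{N}{N-1}(Mp(t))_a\Big).\tag{1}$$

An infinite population follows the map $\Phi(p)_a:=p_a(1+(Mp)_a)$. A state is *interior* if all shares are positive.

**Definition 1.** Fix a rule and an environment. Action $a$ is *selected from* $p^0$ if, whenever $p(0)\to p^0$ as $N\to\infty$, the probability that eventually everyone plays $a$ tends to one.

"With high probability" always means with probability tending to one as $N\to\infty$.

## 3 Large population dynamics

We begin with two basic facts. The second is a version of [15, Proposition 4].

**Lemma 1.** *Fix a neutral rule and an environment. The following hold uniformly in the initial state.*

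*(i) If $n$ individuals play $b$, the conditional variance of their number in the next period is at most $8n$. For each fixed $B$, with high probability $|p_b(t+1)-\Phi(p(t))_b|\le N^{-1/4}$ for all $b$ and all $t\le B\log N$.*

*(ii) Suppose that $M_{ab}>0$ for all $a\in S$ and all living $b\notin S$, and that $p_S(0)$ is bounded away from zero. Then with high probability $p_S$ eventually equals one.*

*Proof.* (i) By the Efron–Stein inequality [9, 17], the variance of a function of independent inputs is at most half the sum of the mean squared changes caused by resampling one input. Say that an individual *crosses* if exactly one of her and the person she samples plays $b$. The expected number who cross is at most $2n$.

Resampling the sample and randomization of individual $i$ changes the next count by at most one, and only if $i$ crosses before or after the resampling. These inputs contribute at most $4n$ to the sum.

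Resampling the payoff of $i$ changes the count by at most $Y_i$, the number of crossing individuals who are $i$ or sample $i$. This is a sum of independent indicators with mean at most 2, so $EY_i^2\le3EY_i$. Since $\sum_iEY_i\le4n$, the variance is at most $(4n+12n)/2$. The second claim follows from (1), Chebyshev's inequality and a union bound.

(ii) For some $c>0$ we have $\Phi(p)_S\ge p_S+cp_S(1-p_S)$. By (i), for each $\eta>0$ there is a fixed period in which $p_S>1-\eta$ with high probability. By (1), $p_S$ is a bounded submartingale. It takes finitely many values and has positive drift except at 0 and 1, so it is absorbed at one of these. The probability of absorption at 1 is therefore at least $1-\eta-o(1)$. □

We now introduce the clock. Let $A=\{1,2,3\}\cup P$. We call $1,2,3$ the *clock actions* and the elements of $P$ *passengers*. Let $O\subseteq P$ be a possibly empty set, and put

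$$J:=\begin{pmatrix}0&-1&1\\1&0&-1/2\\-1&1/2&0\end{pmatrix},\qquad w:=\tfrac15(1,2,2).$$

The vector $w$ spans the kernel of $J$.

**Definition 2.** A family of environments indexed by small $\varepsilon>0$ is *clocked* if there is a fixed skew-symmetric matrix $K$ such that:

(C1) $M_{ij}=\varepsilon J_{ij}$ for clock actions $i,j$. For all other pairs that are not contained in $O$, $M_{bc}=\varepsilon^2K_{bc}+O(\varepsilon^3)$.

(C2) $r_b:=-\sum_{i=1}^3K_{bi}w_i>0$ for all $b\in P$, and $(K_{b1},K_{b2},K_{b3})$ is the same for all $b\in O$.

(C3) $\iint\ell(x,y)\,dF_b(x)\,dF_d(y)>0$ for all $b\in A$ and $d\notin O$.

The margins within $O$ are unrestricted.

Let $c_0:=3$, and let $c_1,\dots,c_k$ be distinct passengers, with $k\ge1$ and $c_1,\dots,c_{k-1}\notin O$. For $b\in P$, define the *planned depth* $\zeta_b$ to be the continuous function on $[0,k+1]$ with

$$\zeta_b(\tau)=r_b\tau\ \text{ on }[0,1],\qquad \zeta_b'(\tau)=-K_{bc_j}\ \text{ on }(j+1,j+2),\quad 0\le j<k.$$

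One unit of $\tau$ stands for $\varepsilon^{-2}\log N$ periods. The plan is that the clock stops at time 1, that $c_j$ is played by almost everyone during $(j+1,j+2)$, and that $b$ has share about $N^{-\zeta_b}$ until $\zeta_b$ exceeds one.

**Definition 3.** The sequence $c_1,\dots,c_k$ is a *schedule* if:

(S1) For $1\le j\le k$, we have $0<\zeta_{c_j}<1$ on $(0,j+1)$, $\zeta_{c_j}(j+1)=0$, and $K_{c_jc_i}>0$ for $0\le i<j$.

(S2) For each other passenger $b$ there is $\sigma_b<k+1$ such that $\zeta_b>0$ on $(0,\sigma_b]$ and $\zeta_b(\sigma_b)>1$.

**Lemma 2.** *Consider a neutral rule and a clocked family with a schedule $c_1,\dots,c_k$. Let $p^0$ be interior, with $(p^0_1,p^0_2,p^0_3)$ not proportional to $w$. Then, for every sufficiently small $\varepsilon$, action $c_k$ is selected from $p^0$.*

The proof is in Appendix B. In both applications we label the clock actions so that $p^0_1\ge p^0_2$, which ensures the condition on $p^0$.

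## 4 Imitate if Better

**Proposition 1.** *Suppose the population uses IIB. Let $O$ be a finite set of at least two actions with payoffs in a closed interval $[\underline x,\overline x]\subset(0,1)$, and let $a\in O$.*

*(i) Suppose $F_b$ fosd $F_a$ for some $b\in O\setminus\{a\}$. Whatever actions are added, for every $N$ and every interior initial state, the probability that eventually everyone plays $a$ is at most $p_a(0)/(p_a(0)+p_b(0))$.*

*(ii) Suppose there is no such $b$, and add $|O|+3$ decoy actions. For every interior state $p^0$ on the enlarged set, there are finitely supported payoff distributions for the decoys such that $a$ is selected from $p^0$.*

*Proof of (i).* Fix the current state. The *parent* of an individual is the person she samples if she copies him, and herself otherwise. We apply $\ell$ even when the two play the same action. Let $\xi_i$ be the number of individuals with parent $i$, and let $\Xi$ be the sum of $\xi_i$ over those who play $a$ or $b$. We use the convention $0/0=0$.

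Take $i$ playing $a$ and $j$ playing $b$, with payoffs $X_i$ and $X_j$, and put

$$\varphi(x,y):=E\big[(\xi_j-\xi_i)/\Xi\ \big|\ X_i=x,\ X_j=y\big].$$

By symmetry, $\varphi(x,y)=-\varphi(y,x)$. Raising $X_j$, with all other randomness fixed, only reassigns some individuals to the parent $j$. Each reassignment either raises the numerator and leaves $\Xi$ unchanged, or raises both by one. Since the numerator is at most $\Xi$, the ratio does not fall. Thus $\varphi$ is non-decreasing in $y$, and

$$\iint\varphi\,dF_a\,dF_b\ge\iint\varphi\,dF_a\,dF_a=0.$$

Hence $E[\xi_i/\Xi]\le E[\xi_j/\Xi]$. These expectations sum to at most one over the users of $a$ and $b$. It follows that $p_a/(p_a+p_b)$ is a non-negative supermartingale, which gives the bound.

*Proof of (ii).* Write $O=\{a,b_1,\dots,b_m\}$. The decoys are $1,2,3,c_1,\dots,c_{m+1}$. We set $k:=m+2$ and $c_k:=a$.

Step 1: The schedule. Since $b_j$ does not dominate $a$, there is $x_j\in[\underline x,\overline x)$ with $F_{b_j}(x_j)>F_a(x_j)$. By right-continuity we may assume that $x_j$ is an atom of no $F_b$ with $b\in O$. For weights $\alpha_1,\dots,\alpha_m>0$, let

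$$d_b(j):=\sum_{i=1}^j\alpha_i\big(F_b(x_i)-F_a(x_i)\big),\qquad s_j:=d_{b_j}(j).$$

Choosing the weights successively large, we obtain $0<s_1<\dots<s_m$. Multiplying all of them by a small constant, we also obtain $|d_b(j)|\le1/4$ for all $b\in O$ and all $j$.

Put $r_b:=1-s_1/8$ for all $b\in O$. Choose the numbers $K_{ac_j}$, $0\le j\le m+1$, so that

$$\zeta_a(2)=1-\frac{s_1}4,\qquad\zeta_a(j+2)=1-\frac{s_j}2\quad(1\le j\le m),\qquad\zeta_a(m+3)=0.$$

They are positive, because $\zeta_a$ is strictly decreasing after time 1. For $b\in O$, let $K_{bc_j}:=K_{ac_j}$ when $j\in\{0,m+1\}$, and

$$K_{bc_j}:=K_{ac_j}-\alpha_j\big(F_b(x_j)-F_a(x_j)\big)\qquad(1\le j\le m).$$

Then $\zeta_b(j+2)=\zeta_a(j+2)+d_b(j)$ for $1\le j\le m$. Consequently $\zeta_b>0$ on $(0,m+2]$, and $\zeta_{b_j}(j+2)=1+s_j/2>1$. This is (S2).

For $1\le j\le m+1$, put $r_{c_j}:=1/2$ and $K_{c_jc_i}:=1/(2j)$ for $0\le i<j$. Then (S1) holds. Finally, for every passenger $b$ choose $K_{b1}=K_{b2}$ so that $\sum_iK_{bi}w_i=-r_b$. Then (C2) holds.

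Step 2: Margins between original actions and decoys. For each decoy $d$, the required entries have the form $K_{bd}=h-\alpha F_b(x)$ for $b\in O$. Here $h\in\mathbb R$, $\alpha\ge0$ and $x\in\{x_1,\dots,x_m\}$ depend only on $d$.

Choose a finite subset of $(0,\underline x)$ consisting of groups of four consecutive points, one group for each pair of decoys. Let $\pi$ put mass $1/4$ at 0, mass $1/2$ at 1, and mass $1/4$ uniformly on this subset. For $b\in O$,

$$g(\pi,F_b)=0,\qquad g(\delta_0-\delta_1,F_b)=2\lambda,\qquad g(\delta_x-\delta_0,F_b)=-2\lambda F_b(x).$$

Hence

$$F_d:=\pi+\frac{\varepsilon^2}{2\lambda}\big[h(\delta_0-\delta_1)+\alpha(\delta_x-\delta_0)\big]$$

gives $M_{bd}=\varepsilon^2K_{bd}$. Since $\alpha\ge0$, this is a probability measure for small $\varepsilon$. At this point the margins between decoys are $O(\varepsilon^2)$.

Step 3: Margins between decoys. On the group of the pair $\{d,d'\}$, consider the signed measures $\nu=(1,-2,1,0)$ and $\nu'=(0,1,-2,1)$. The functions $g(\nu,\delta_y)$ and $g(\nu',\delta_y)$ equal $\lambda(1,0,-1,0)$ and $\lambda(0,1,0,-1)$ on the group. They vanish outside the interval that the group spans. Thus both integrate to zero against $\pi$, and $g(\nu,\nu')=2\lambda$.

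Adding $\beta\nu$ to $F_d$ and $\beta'\nu'$ to $F_{d'}$ therefore changes $M_{d'd}$ by $2\lambda\beta\beta'$ and leaves the margin of every other pair unchanged. Doing this for each pair, with coefficients of order at most $\sqrt\varepsilon$, gives (C1). The measures remain non-negative for small $\varepsilon$.

Every decoy has an atom at 1, and every action pays less than 1 with positive probability, so (C3) holds. Lemma 2 completes the proof. □

**Example.** Let $0<\eta<1/10$, and consider three actions with the following payoff probabilities.

| payoff | $\eta$ | $2\eta$ | $1-2\eta$ | $1-\eta$ |
|---|---|---|---|---|
| $a$ | $\eta$ | $1-2\eta$ | $0$ | $\eta$ |
| $b$ | $0$ | $0$ | $1$ | $0$ |
| $b'$ | $2\eta$ | $0$ | $0$ | $1-2\eta$ |

The expected payoff of $a$ is at most $3\eta$, and those of $b$ and $b'$ are at least $1-3\eta$. The even mixture of $b$ and $b'$ strictly dominates $a$, but neither does so alone. With six suitable decoys, a large population that starts evenly divided among the nine actions ends up playing $a$ with high probability.

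## 5 Weighted utility rules

**Definition 4.** A neutral rule is a *weighted utility rule* if there are bounded Borel functions $W>0$ and $u$ such that $g(x,y)=W(x)W(y)\big(u(y)-u(x)\big)$.

Schlag's Proportional Imitation rule has this form, with $W=1$ and $u(x)=x$.

**Proposition 2.** *Consider a neutral FOM rule.*

*(i) Suppose it is a weighted utility rule. In every environment, if the initial states converge to an interior state, then with high probability eventually everyone plays an action maximizing $V_a:=\int Wu\,dF_a\big/\int W\,dF_a$. No such action is strictly dominated by a mixture of actions.*

*(ii) Suppose it is not. For every interior state $p^0$ on six actions there is an environment, with four payoff values, in which an action strictly dominated by the even mixture of two others is selected from $p^0$.*

*Proof of (i).* We have $M_{ab}=(V_a-V_b)\int W\,dF_a\int W\,dF_b$, so Lemma 1(ii) applies to the set of maximizers. If $\sum_b\mu_bF_b$ strictly dominates $F_a$, then $\sum_b\mu_bM_{ba}>0$. Hence $V_b>V_a$ for some $b$.

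*Proof of (ii).* Step 1: Four payoffs. Suppose that for all $x,y$,

$$g(0,1)\,g(x,y)=g(0,y)\,g(x,1)-g(0,x)\,g(y,1).\tag{2}$$

Since the rule is FOM, $f(x):=g(0,x)+g(x,1)$ is positive. Then Definition 4 holds with $W=f/\sqrt{g(0,1)}$ and $u(x)=g(0,x)/f(x)$. So (2) must fail for some $x,y$.

The difference of the two sides of (2) is the Pfaffian of the matrix of $g$ on $(0,1,x,y)$. Hence these four points are distinct, and $g$ is a non-degenerate skew-symmetric form on the signed measures that they support.

Step 2: Coordinates. Let $\pi$ be uniform on the four points. By non-degeneracy there is a signed measure $e$ such that $g(\mu,e)$ is the total mass of $\mu$, for every $\mu$ on these points. Then $g(\pi,e)=1$, and $e$ has total mass $g(e,e)=0$.

The $g$-orthogonal complement of $\pi$ and $e$ is a plane of measures of total mass zero, on which $g$ is non-degenerate. Choose a basis $e',e''$ of it with $g(e',e'')=1$. For small $h\in\mathbb R$ and $v\in\mathbb R^2$, the measure $F[h,v]:=\pi+he+v_1e'+v_2e''$ is a probability measure charging all four points, and

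$$g\big(F[h,v],F[h',v']\big)=h'-h+\det(v,v').$$

Step 3: The environment. Let $F_i:=F[0,\sqrt\varepsilon\,U_i]$, where $U_1=(-2,-1)$, $U_2=(1,0)$ and $U_3=(0,\frac12)$. Then $M_{ij}=\varepsilon J_{ij}$ and $\sum_iw_iU_i=0$.

A passenger $b$ with distribution $F[-\varepsilon^2r,\ \varepsilon^{3/2}(s,0)]$ has $r_b=r$ and $K_{b3}=-r-s/2$. The margin between two such passengers is a constant times $\varepsilon^2$. Take $b$ with $(r,s)=(\frac54,-\frac{15}2)$ and $b'$ with $(r,s)=(\frac14,\frac32)$. Let

$$F_a:=\tfrac12(F_b+F_{b'})+\varepsilon^3(\delta_0-\delta_1),$$

which is strictly dominated by the even mixture of $b$ and $b'$.

This family is clocked with $O=\emptyset$. In particular, (C3) holds because $\ell(0,1)\ge g(0,1)>0$. We have $r_a=K_{a3}=3/4$, so $\zeta_a(2)=0$. Also $\zeta_b(1)=5/4$, and $\zeta_{b'}(\tau)=\tau-3/4$ on $[1,2]$, which exceeds one after time $7/4$. Thus $c_1=a$ is a schedule, and Lemma 2 applies. □

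## 6 Discussion

The selection in Propositions 1(ii) and 2(ii) is an effect of finiteness that persists however large the population is. In an infinite population the clock never stops. Steps 1 and 2 of Appendix B then show that the share of every passenger, including $a$, tends to zero. So the limits $t\to\infty$ and $N\to\infty$ give $a$ share zero in one order and share one in the other.

We give no bound on how large $N$ must be. Our arguments also rely on extinction being permanent. They allow the initial state to be produced by random experimentation, but they do not cover experimentation that continues forever. With persistent mutation, Brandl and Brandt [3] show that a related urn process spends most of its time near an optimal strategy of the zero-sum game of margins. Vanishing but unending experimentation, and rules that depend on the names of actions, remain open.

## A Technical lemma

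**Lemma 3.** *Fix a neutral rule, an environment and $O\subseteq A$. Assume (C3), and that $|M_{bd}|\le1/2$ for all $b\in A$ and $d\notin O$. Let the initial shares be bounded away from zero, and let $T$ be the first period with $p_O>1/2$. If $t<T$ and $p_b(t)>0$, define $D_b(t)$ by*

$$\log\max\{p_b(t+1),1/N\}=\log p_b(t)+\log\big(1+(Mp(t))_b\big)+D_b(t).$$

*Otherwise put $D_b(t)=0$. For all fixed $B,\kappa>0$, with high probability*

$$\sum_{s<t}\sum_b|D_b(s)|\le\kappa t\qquad\text{for all }t\le B\log N.\tag{3}$$

*Proof.* Before $T$ we have $1+(Mp)_b\ge1/4$. Let $n\ge1$ and $n'$ be the current and next numbers of users of $b$, and put $\bar n:=n(1+(Mp)_b)\in[n/4,2n]$. By (1) and Lemma 1(i), $E(n'-\bar n)^2\le12n$.

If $n'\ge\bar n/2$, then $|D_b|\le2|n'/\bar n-1|$. The opposite event has probability $O(1/n)$, and on it $|D_b|\le\log(4n)$. So the conditional mean of $|D_b|$ is at most $C/\sqrt n$ for an absolute constant $C$.

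Fix $n_0$, and consider a period before $T$ with $1\le n\le n_0$. With probability bounded away from zero as $N\to\infty$, nobody samples a user of $b$, and these users sample distinct individuals whose actions lie outside $O\cup\{b\}$. By (C3), they then all switch with probability bounded away from zero, and $b$ becomes extinct. The expected number of such periods is therefore bounded in $N$. Hence

$$\limsup_{N\to\infty}\frac1{\log N}\,E\sum_{s\le B\log N}|D_b(s)|\le\frac{CB}{\sqrt{n_0}}.$$

As $n_0$ is arbitrary, (3) holds with high probability for $t\ge(\log N)/10$.

For the earlier periods, Lemma 1(i) gives $p_b(t+1)\ge p_b(t)/4-N^{-1/4}$ before $T$, with high probability. All counts then exceed $\sqrt N$ until $\min\{T,(\log N)/10\}$. The expected sum of $|D_b|$ over periods with count above $\sqrt N$ is $O(N^{-1/4}\log N)$. So the total error in the earlier periods is below $\kappa$ with high probability. □

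## B Proof of Lemma 2

Let $R:=p_1+p_2+p_3$ and $Q:=1-R$, and let $Jp$ denote $J$ applied to the clock coordinates of $p$. The indices $i,j$ in Steps 1–3 range over clock actions. Define

$$H:=\sum_iw_i\log p_i,\qquad G:=H-\log R,\qquad S:=\frac12\sum_iw_i(Jp)_i^2 .$$

The function $G$ attains its maximum $G^*<0$ exactly when the clock shares are proportional to $w$. These are also the only clock shares at which $S$ vanishes. By hypothesis, $\chi:=(G^*-G(p^0))/3$ is positive. Put

$$r:=\min_{b\in P}r_b,\qquad\|K\|:=\max_{b,c}|K_{bc}|,\qquad\eta:=\frac{r\min\{\chi,1\}}{10\|K\|}.$$

For $b\in P$, the vector $(K_{bi}+r_b)_i$ is orthogonal to $w$. Hence $K_{bi}=-r_b+\sum_jv_{bj}J_{ji}$ for some $v_b\in\mathbb R^3$. Adding a multiple of $w$, we may take $v_b\ge0$, and we use the same $v_b$ for all $b\in O$. Let $\psi_b:=\sum_jv_{bj}\log p_j\le0$.

Write $\Delta$ for the change over one period. Along an orbit of $\Phi$ we have $\Delta\log p_j=\varepsilon(Jp)_j+O(\varepsilon^2)$. This and a second-order expansion of the logarithm give

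$$\sum_iM_{bi}p_i=-\varepsilon^2r_bR+\varepsilon\Delta\psi_b+O(\varepsilon^3),\tag{4}$$

$$\Delta H=\varepsilon^2\sum_{b\in P}r_bp_b-\varepsilon^2S+O(\varepsilon^3).\tag{5}$$

We partition $P$ into *blocks*, namely $O$ and the singletons outside $O$. Switches within a block do not affect its total share.

**Step 1: The clock takes over.** Consider the orbit of $p^0$ under $\Phi$, which remains interior. Fix $L$ and let $t\le t_0:=\lceil L/\varepsilon^2\rceil$. From now on, constants may depend on $L$ but not on $\varepsilon$.

By (5), $H$ is bounded during these periods, and hence so are $\psi_b$ and $1/R$. By (4) and skew-symmetry,

$$\Delta\log R=\varepsilon^2\sum_{b\in P}r_bp_b-\varepsilon\sum_{b\in P}\frac{p_b}R\,\Delta\psi_b+O(\varepsilon^3).$$

Group the second sum by blocks. The share of a block divided by $R$ changes by $O(\varepsilon^2)$ per period. Summation by parts therefore shows that the second term contributes $O(\varepsilon)$ in total. Thus

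$$\log R(t)-\log R(0)=\varepsilon^2\sum_{s<t}\sum_{b\in P}r_bp_b(s)+O(\varepsilon).\tag{6}$$

Since $R\le1$, some $s<t_0$ has $Q(s)\le|\log R(0)|/(rL)+O(\varepsilon)$. By (6) we also have $Q(t_0)\le Q(s)+O(\varepsilon)$. Comparing (5) with (6) gives $G(t_0)\le G(0)+O(\varepsilon)$. Choosing $L$ large and then $\varepsilon$ small, we obtain

$$Q(t_0)<\eta,\qquad G(t_0)<G^*-2\chi .$$

By Lemma 1(i), with high probability the finite population satisfies the same inequalities. All its shares are then bounded away from zero as $N\to\infty$, and its clock shares are bounded below independently of $\varepsilon$.

We restart time at $t_0$. We work on the events of Lemmas 1(i) and 3, with $B=(k+2)/\varepsilon^2$ and $\kappa=\varepsilon^3$. All estimates below hold on these events once $N$ is large, given $\varepsilon$, and $o(1)$ refers to $N\to\infty$. Inside logarithms, a zero share is replaced by $1/N$.

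**Step 2: The state approaches the edges of the clock triangle.** Let $T_1$ be the first period in which a clock action is extinct, capped at $\lfloor\frac32\varepsilon^{-2}\log N\rfloor$. By (3), the sums of (4) and (5) over the first $t\le\min\{T,T_1\}$ periods remain valid, with total error $O(\varepsilon^3t)$.

Suppose that $Q\le2\eta$ before period $t\le T_1$. Then $t\le T$, and each block $Z$, with $b\in Z$, satisfies

$$p_Z(t)\le p_Z(0)\exp\Big(\varepsilon\big(\psi_b(t)-\psi_b(0)\big)-\varepsilon^2\sum_{s<t}\big(rR(s)-\|K\|Q(s)\big)+O(\varepsilon^3t)\Big).$$

Here $\psi_b(t)\le0$, $\psi_b(0)=O(1)$, and $rR-\|K\|Q\ge3r/5$. By induction,

$$Q(t)\le2\eta\,e^{-r\varepsilon^2t/2}\qquad(t\le T_1).\tag{7}$$

In particular, $T>T_1$ and $\varepsilon^2\sum_{s\le T_1}Q(s)\le5\eta/r$.

Apart from the errors bounded in (3), we have $\Delta\log R\ge-\varepsilon^2\|K\|Q-O(\varepsilon^3)$. Together with (5) and the choice of $\eta$, this gives, for $t<T_1$,

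$$G(t)\le G^*-\chi-\varepsilon^2\sum_{s<t}S(s)+O(\varepsilon^3t).$$

On the set where $G\le G^*-\chi$ and $R\ge1/2$, we have $S\ge2\gamma$ for some constant $\gamma>0$. By induction the state stays in this set, and

$$H(t)\le G(t)\le-\gamma\varepsilon^2t\qquad(t<T_1).\tag{8}$$

**Step 3: The clock stops at time $1+O(\varepsilon)$.** Use the time scale $\tau=\varepsilon^2t/\log N$, interpolating by step functions, and let $\tau^*\le3/2$ correspond to $T_1$. Define the *depth*

$$z_b:=-\frac{\log\max\{p_b,1/N\}}{\log N}\in[0,1].$$

All depths start at $o(1)$, and an extinct action has depth one. By (3), up to and including period $T$ or the period in which $b$ becomes extinct, whichever comes first,

$$z_b(\tau')-z_b(\tau)=-\varepsilon^{-2}\int_\tau^{\tau'}\log\big(1+(Mp)_b\big)+O(\varepsilon).\tag{9}$$

Let $I\subseteq[0,\tau^*]$ be an interval. Since depths are bounded, (9) for the clock actions gives $\int_IJp=O(\varepsilon)$. By (7), $\int_IQ=o(1)$. As $w$ spans the kernel of $J$, we get $\int_Ip_i=w_i|I|+O(\varepsilon)$.

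For $\varepsilon\le\tau<\tau^*$, (7) and (8) put the state within $o(1)$ of the edges of the triangle $\{R=1\}$. These edges are invariant under $\Phi$. On the edge joining $i$ and $j$, the share of one fixed action rises by at least $\varepsilon p_ip_j/2$ per period. The sum of $p_ip_j$ along any orbit on the edges is thus at most $2/\varepsilon$.

By Lemma 1(i) and the uniform continuity of $\Phi$, the population stays within $o(1)$ of such an orbit during each stretch of $\lceil\varepsilon^{-2}\rceil$ periods. The average of $p_ip_j$ over the stretch is therefore $O(\varepsilon)$. Altogether,

$$\int_Ip_i=w_i|I|+O(\varepsilon),\qquad\int_Ip_ip_j=O(\varepsilon)\quad(i\ne j),\qquad\int_Ip_i^2=w_i|I|+O(\varepsilon).\tag{10}$$

The coefficients of $p_1^2,p_2^2,p_3^2$ in $S$ are $\frac25,\frac3{20},\frac3{20}$. Their $w$-average is $\frac15$. So (5), (7) and (10) yield

$$z_1+2z_2+2z_3=\tau+O(\varepsilon)\qquad(\tau\le\tau^*).\tag{11}$$

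Hence $z_2,z_3\le4/5$ up to $\tau^*$, so actions 2 and 3 are alive at that time. Also $\tau^*\ge1-O(\varepsilon)$.

For the reverse bound, (10) gives

$$\int_I(p_2-p_3)=O(\varepsilon),\qquad\int_I|p_2-p_3|\ge\int_I(p_2-p_3)^2=\tfrac45|I|+O(\varepsilon).$$

For a large constant $C$, the difference $p_2-p_3$ must therefore take values above $1/10$ and below $-1/10$ in every interval $I$ of length $C\varepsilon$. In the last $2C\varepsilon$ units of time before $\tau^*$, we can thus find a period $t_1$ with $p_2-p_3>1/10$ and a first later period $t_2$ with $p_3\ge p_2$.

From $t_1$ until $t_2-1$ we have $(Jp)_1=p_3-p_2<0$. By Lemma 1(i) and (7), $p_1$ stays below $9/10+o(1)$ in these periods. Hence $p_2(t_2-1)\ge1/21$, and $p_3(t_2)\ge p_2(t_2)\ge1/25$. In period $t_2$, equation (11) reads $z_1=\tau^*+O(\varepsilon)$. Since $z_1\le1$, we conclude that $\tau^*=1+O(\varepsilon)$. The cap on $T_1$ is not reached, and action 1 becomes extinct at $\tau^*$.

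For a passenger $b$ we have $\log(1+(Mp)_b)=\varepsilon^2\sum_iK_{bi}p_i+O(\varepsilon^3)+O(Q)$. By (7), (9) and (10),

$$z_b=\zeta_b+O(\varepsilon)\quad\text{until } b \text{ becomes extinct, including that period.}\tag{12}$$

So far this is established on $[0,\tau^*]$. Wherever it holds, it has two consequences. A passenger $b$ as in (S2) is extinct by time $\sigma_b$, because $z_b\le1$. A passenger $c_j$ is not extinct before time $j+1$, because its planned depth is bounded away from one.

**Step 4: The schedule is followed.** Fix $\theta\in(0,1/2)$ with $\sigma_b<k+1-\theta$ for all $b$ in (S2). Put $c_{-1}:=2$ and

$$I_0:=[\tau^*,2-\theta],\qquad I_j:=[j+1-\theta,\ j+2-\theta]\quad(1\le j\le k).$$

During $I_j$, call the living actions other than $c_{j-1}$ and $c_j$ *bystanders*. We prove the following by induction on $j<k$.

(a) Throughout $I_j$, (12) holds for all passengers other than $c_1,\dots,c_j$, and the actions $c_j,\dots,c_k$ are alive.

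(b) Throughout $I_j$, the depths of the bystanders exceed a positive constant independent of $\varepsilon$.

(c) At the end of $I_j$, action $c_{j-1}$ is extinct or has depth above such a constant. For $j=0$ it is extinct.

The bystanders start $I_j$ with depths bounded away from zero, by Step 3 or by the induction hypothesis. We argue up to the first period, if there is one, in which a bystander has depth below $\varepsilon$. Before then the bystanders have total share at most $|A|N^{-\varepsilon}$. So $T$ has not been reached, and $\min\{z_{c_{j-1}},z_{c_j}\}=o(1)$.

Let $m:=M_{c_jc_{j-1}}>0$. Then

$$\log\big(1+(Mp)_{c_j}\big)-\log\big(1+(Mp)_{c_{j-1}}\big)=m\,(1+O(\varepsilon)).$$

By (9), while both actions are alive, the difference $z_{c_{j-1}}-z_{c_j}$ grows at the rate $\varepsilon^{-2}m(1+O(\varepsilon))$, up to a total error $O(\varepsilon)$.

For $j=0$, the difference starts above $-4/5$ and the rate is about $1/(2\varepsilon)$. So action 3 survives, and action 2 is extinct after a further time $O(\varepsilon)$.

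For $j\ge1$, (12) and (S1) show that the difference starts at $-\theta K_{c_jc_{j-1}}+O(\varepsilon)$, where $\theta K_{c_jc_{j-1}}=\zeta_{c_j}(j+1-\theta)<1$. Thus $c_j$ survives, and while $c_{j-1}$ is alive,

$$z_{c_{j-1}}-z_{c_j}=K_{c_jc_{j-1}}(\tau-j-1)+O(\varepsilon).\tag{13}$$

Therefore $c_{j-1}$ has share $1-o(1)$ until time $j+1-O(\varepsilon)$, and $c_j$ has share $1-o(1)$ from time $j+1+O(\varepsilon)$ on.

In both cases, the margins of the bystanders against $c_{j-1}$ and $c_j$ are $O(\varepsilon^2)$. The transition, which lasts a time $O(\varepsilon)$, thus changes their depths by $O(\varepsilon)$. Substituting the shares into (9) extends (12) as claimed in (a). By (S1) and (S2), the bystanders covered by (12) keep depths bounded away from zero. The remaining bystanders are among $c_0,\dots,c_{j-2}$. By (S1) they have negative margins against both $c_{j-1}$ and $c_j$, so their depths fall by at most $O(\varepsilon)$.

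These estimates also hold in a first period with a bystander's depth below $\varepsilon$, since they use only the shares in earlier periods. Hence there is no such period. This proves (a) and (b). Statement (c) was shown above for $j=0$, and follows from (13) for $j\ge1$.

At the start of $I_k$, all living actions are among $c_0,\dots,c_k$. In particular, $p_O>1/2$ is possible only if $p_{c_k}>1/2$. As long as $p_{c_k}\le1/2$, the argument above applies on $I_k$. By (13), $p_{c_k}$ therefore exceeds $1/2$ by time $k+1+O(\varepsilon)$.

By (S1), $c_k$ has a positive margin over each of $c_0,\dots,c_{k-1}$. So with high probability the population reaches a state in which $p_{c_k}>1/2$ and $c_k$ has a positive margin over every other living action. Lemma 1(ii), applied in the first such period, completes the proof. □
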